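# How Many Features Make Submodular Costs Approximately Linear?

Claude

*Autonomous unpublished manuscript*

## Abstract

Writing every non-decreasing submodular function on $m$ elements as a linear function of fixed features takes exponentially many features. We ask what changes if a factor $\alpha$ may be lost on every set. We show that polynomials of degree $\tilde O(\sqrt{m/\alpha}+m/\alpha^2)$ suffice, and that their coefficients can be computed from value queries in time exponential in this quantity. Up to logarithmic factors in the exponent, dimension plus time is then optimal among all feature maps for every $\alpha$. The dimension alone is optimal in the same sense for $\alpha\ge m^{1/3}$. In contrast, approximations that commute with sums of costs need dimension $\exp(\Omega(m/\alpha))$, which a fixed partition of the ground set essentially attains.

## 1 Introduction

Many algorithms for online combinatorial optimization require costs that are linear in a parameter vector. Kakade et al. [11], for instance, treat costs $\langle\phi(S),w\rangle$, where the feature map $\phi$ is fixed and $w$ changes from round to round. Jegelka and Bilmes [10] considered this framework for submodular costs. They set it aside, in part because an exact representation needs exponential dimension. But exactness is more than their problems require: for submodular cuts, paths and trees, a polynomial factor is lost even offline. We ask how far the dimension drops if the representation may lose such a factor too.

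Formally, let $E$ be a set of $m$ elements, and let $\mathcal F$ be the cone of non-decreasing submodular functions $f:2^E\to\mathbb R_+$ with $f(\emptyset)=0$. For $1\le\alpha\le m$, an *$\alpha$-linearization* of dimension $d$ is a map $\phi:2^E\to\mathbb R^d$, together with a vector $w^f$ for each $f\in\mathcal F$, such that

$$f(S)\ \le\ \hat f(S):=\langle\phi(S),w^f\rangle\ \le\ \alpha f(S)\qquad\text{for all }S\subseteq E.\tag{1}$$

The inequalities are condition (C1) of [10]. One example is the fixed-partition surrogate that [10] uses for cuts. Splitting $E$ evenly into $\lfloor\alpha\rfloor$ parts and setting $\hat f(S)=\sum_i f(S\cap E_i)$ gives $d\le m\,2^{O(m/\alpha)}$. This linearization is *additive*: $\widehat{f+g}=\hat f+\hat g$. Additivity is what lets [10] minimize the accumulated surrogates.

We show that partitions are essentially optimal among additive linearizations, but far from optimal in general. The general exponent is

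$$\kappa=\sqrt{m/\alpha}+m/\alpha^2 .$$

More precisely, the least possible sum of the dimension and the time to compute $w^f$ from value queries is $\exp(\tilde\Theta(\kappa))$ (Theorems 1 and 2). The two terms cross at $\alpha=m^{1/3}$, and from there upward we also determine the dimension alone. The table gives some cases, up to powers of $\log m$ in the first two columns and of $\log\log m$ in the third.

| | $\log d$ at $\alpha=m^{1/3}$ | $\log d$ at $\alpha=\sqrt m$ | best $\alpha$ for polynomial $d$ |
|---|---|---|---|
| additive | $m^{2/3}$ | $m^{1/2}$ | $m/\log m$ |
| general | $m^{1/3}$ | $m^{1/4}$ | $m/\log^2 m$ |

These results concern representation. We do not claim that our surrogates are submodular or easy to minimize.

**Earlier approximations and their limits.** Goemans et al. [9] approximate any $f\in\mathcal F$ within $O(\sqrt m\log m)$ by the square root of a modular function. This takes only $m$ parameters, but it is not linear in them. Coverage functions achieve the same factor [6], but they span the full space. Replacing their disjunctions by Chebyshev polynomials [14] gives degree about $\sqrt m$ at a factor of about $\sqrt m$, which is no better than a partition. Submodular functions do have very low-degree approximations when the error is additive and averaged over uniformly random sets [4, 8]. Such bounds do not imply (1). We know of no earlier general improvement on the exponent $m/\alpha$.

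On the negative side, disjunctions have large approximate rank [12, 15, 16], matroids can encode many independent bits [1], and cheap sets can be hidden from value queries [9, 17]. Our lower bounds for general linearizations adapt these three arguments. The main contribution is the upper bound that meets them.

**Approach.** We construct polynomials by designing quantum algorithms, a method surveyed in [7]. The algorithm knows $f$, queries the bits of $S$, and decides whether $S$ is cheap or expensive. Its structural basis is that, after conditioning on a few random cheap sets, a further cheap set has little cost inside any fixed cheap set. The cost of $S$ can therefore be certified by short searches in small blocks. The final feature map is classical, as is the computation of $w^f$.

### 1.1 Preliminaries

Write $f(X\mid U)=f(X\cup U)-f(U)$ and $L=\log_2(2m)$. The notations $\tilde O$ and $\tilde\Theta$ hide powers of $L$. Polynomials are in the characteristic vector $\chi_S$. Time counts value queries and real arithmetic operations, including square roots.

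The acceptance probability of a quantum algorithm with $q$ queries to $\chi_S$ is a polynomial of degree at most $2q$ [2]. We use two routines, given by amplitude amplification and amplitude estimation [3]. Their error probability can be made any inverse polynomial in $m$ within the stated bounds.

* **Search.** Given $W\subseteq E$ and a threshold $t\ge1$, it uses $\tilde O(1+\sqrt{|W|/t})$ queries and returns an element of $S\cap W$ or "none". Its only possible error is to return "none" when $|S\cap W|\ge t$.
* **Compare.** Given $\theta>0$ and a $q$-query algorithm with output $Y\in[0,M]$, it uses $\tilde O(q(1+\sqrt{M/\theta}))$ queries. It accepts if $\mathbb EY\le\theta$ and rejects if $\mathbb EY\ge2\theta$.

In our applications, each call needs $\tilde O(1)$ qubits, multiplied in the case of Compare by the workspace of the given algorithm.

## 2 Polynomial surrogates

**Theorem 1.** *There is an absolute constant $c$ such that the following holds for $1\le\alpha\le m$ and $\Lambda=\kappa\log_2^c(2m/\alpha)$. There is an $\alpha$-linearization of dimension at most $m\exp(O(\Lambda))$ whose features are monomials of degree $O(\Lambda)$. A randomized algorithm that never errs computes $w^f$ in expected time $\mathrm{poly}(m)\exp(O(\Lambda))$.*

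The theorem rests on a test for a single threshold, which we construct in Section 3.

**Proposition 1.** *Let $2\le a\le m$ be an integer and let $b>0$. Let $f$ be normalized, non-decreasing and submodular on at most $m$ elements, with $f(e)\le b$ for all $e$. For some $A=\Theta(aL^2)$, there is a quantum algorithm with $\tilde O(\sqrt{m/a}+m/a^2)$ queries that accepts if $f(S)\le b$ and rejects if $f(S)\ge Ab$, each with probability at least $2/3$. It uses $\tilde O(1+m/a^2)$ qubits and can be constructed without error in expected time $\exp(\tilde O(1+m/a^2))$.*

*Proof of Theorem 1.* We first treat elements of similar cost, then general costs, and finally sharpen the logarithms.

Suppose that $1/2<f(e)\le1$ for all $e$. For each power of two $b\in[1,m]$, amplify the test by majority vote and let $\rho_b(S)$ be its rejection probability. Then $\rho_b(S)\le1/m$ if $f(S)\le b$, and $\rho_b(S)\ge1/2$ if $f(S)\ge Ab$.

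To obtain the value zero at $\emptyset$, let $j=\lceil\sqrt{m/A}\rceil+1$. For $i\in[0,m]$ write $i/m=\sin^2\vartheta$ with $\vartheta\in[0,\pi/2]$, and set

$$g(i)=1-\frac{\sin^2 j\vartheta}{j^2\sin^2\vartheta}=\frac2{j^2}\sum_{s,t=1}^j\sin^2((s-t)\vartheta).$$

This is a polynomial in $i$ of degree less than $j$, with $g(0)=0$ and $0\le g\le1$. If $j\sin\vartheta\ge\sqrt2$, the first form gives $g\ge1/2$. Otherwise $j\vartheta\le\pi/\sqrt2$. Since $|\sin y|\ge|y|/3$ for $|y|\le\pi/\sqrt2$, the second form then gives $g\ge(j^2-1)\vartheta^2/27$. In both cases $g(i)\ge\min\{1,i/A\}/36$. Define

$$p(S)=144A\,g(|S|)\Big(1+\sum_b b\,\rho_b(S)\Big).$$

If $f(S)\le A$, then $p(S)\ge\min\{A,|S|\}\ge f(S)$. If $f(S)>A$, then $|S|>A$, and the largest $b$ with $Ab\le f(S)$ gives $p(S)\ge2Ab\ge f(S)$. For nonempty $S$, the bracket is at most $3+2f(S)\le8f(S)$. Hence $f\le p\le O(A)f$.

For general $f$, discard the elements of cost zero and group the others into dyadic classes $E_i$ by their cost. Then

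$$f(S)\le\sum_i f(S\cap E_i)\le O(L)f(S).$$

To see the second inequality, let $M=\max_{e\in S}f(e)$. Only $O(L)$ dyadic intervals meet $(M/m,M]$, and each contributes at most $f(S)$. The other classes contribute at most $M$ in total.

Rescaling each class and adding the polynomials gives a factor at most $CaL^3$, for a constant $C$. Take $a=\lfloor\alpha/(CL^3)\rfloor$ if this is at least 2. Otherwise use the exact multilinear expansion of $f$, whose degree is at most $m=\tilde O(\kappa)$. Either way the degree is at most some $D=\tilde O(\kappa)$, and the features are all monomials of degree at most $D$.

Möbius inversion recovers the coefficients from the values on sets of size at most $D$. We compute these values by simulating the tests classically. The expected time is $\exp(\tilde O(\kappa))$. This proves the theorem for $\alpha\le\sqrt m$, where $L\le2\log_2(2m/\alpha)$.

For $\alpha>\sqrt m$, split $E$ evenly into $N=\lfloor\alpha^2/m\rfloor$ fixed parts. Approximate $f$ on each part within $\alpha'=\alpha/N$, using $\sum_{e\in S}f(e)$ if $\alpha'$ exceeds the size of the part. The sum of these approximations satisfies (1). A part has size $m'\le2m/N\le4(m/\alpha)^2$, with $m'/\alpha'\le2m/\alpha$ and $m'/\alpha'^2\le4$. Applying the preceding bounds to each part gives the claim. ∎

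## 3 Certificates for cheap sets

Fix $a$ and $b$ as in Proposition 1. Let $\delta=a^2b/m$, and let $r$ be the least power of two with $r\ge\max\{1,m/a^3\}$. Then $r\le m/a$ and $r\le 1+m/a^2$. It suffices to achieve $\tilde O(\sqrt{rm/a})$ queries.

Until the last step of this section, we assume that $f(e)\le b/r$ for all $e$.

### 3.1 Hulls and chains

A *generator* is a set $P$ with $f(P)\le b$ and $|P|\le m/a^2$. Its *hull* is

$$H(P)=\{e: f(e\mid P)\le\delta\}.$$

There are at most $(m+1)^{m/a^2}$ generators. Every $S$ with $f(S)\le b$ lies in a hull: keep selecting elements of $S$ whose marginal cost exceeds $\delta$, which can happen at most $b/\delta=m/a^2$ times.

Fix a subset $W$ of some hull and a number $\gamma\ge4\delta$. A *chain over $U$* is a sequence of at most $r$ elements, each with marginal cost above $\gamma$ given $U$ and its predecessors. Let $G_W(P,U)$ be the maximum of $f(Q\mid U)$ over all chains $Q\subseteq W\cap H(P)$ over $U$, including the empty chain. By submodularity, $G_W(P,U)$ is non-increasing in $U$.

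**Lemma 1.** *Let $P,P_1,\dots,P_\ell$ be independent samples from any distribution on generators, and let $U=P_1\cup\dots\cup P_\ell$. Then $\mathbb E\,G_W(P,U)\le2b/\ell$.*

*Proof.* Let $U_j=P_1\cup\dots\cup P_j$, let the chain $Q_j$ attain $G_j=G_W(P_j,U_{j-1})$, and let $R_j=Q_1\cup\dots\cup Q_j$. Diminishing marginal costs give

$$f(R_j)-f(R_{j-1})\ge f(R_j\mid U_{j-1})-f(R_{j-1}\mid U_{j-1}),$$

$$f(R_j\mid U_{j-1})-f(Q_j\mid U_{j-1})\ge f(R_j\mid U_j)-f(Q_j\mid U_j).$$

Add these inequalities and write $I_j=f(R_j)-f(R_j\mid U_j)$. Since $Q_j\subseteq H(P_j)$, we get

$$I_j-I_{j-1}\ge G_j-f(Q_j\mid U_j)\ge G_j-\delta|Q_j|.$$

Put $\Gamma=\sum_jG_j$ and $n=\sum_j|Q_j|$. The set $R_\ell\subseteq W$ lies in a single hull, so

$$\Gamma-\delta n\le I_\ell\le f(R_\ell)\le b+\delta n.$$

The definition of a chain gives $\Gamma\ge4\delta n$, and hence $\Gamma\le2b$. Finally, monotonicity in $U$ implies $\mathbb E\,G_W(P,U)\le\mathbb E\,G_j$ for every $j$. ∎

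### 3.2 One certificate

Let $\mu$ be a distribution on generators, and let $x_e=\Pr_{P\sim\mu}[e\in H(P)]$. We divide the elements into three kinds.

* An element is *heavy* if $x_e>1/a$.
* For $x=1/a,\,1/(2a),\,1/(4a),\dots$, as long as $x>1/a^2$, the *class* $E_x$ consists of the elements with $x/2<x_e\le x$. There are at most $L$ classes.
* All other elements are *light*. They satisfy $x_e\le1/a^2$.

For any subset of $E_x$, some hull contains at least an $x/2$ fraction of it. Thus the greedy algorithm covers $E_x$ by $O(L/x)$ hulls. Make this cover disjoint and cut its members into *blocks* of size at most $\lceil mx\rceil$. The number $N_x$ of nonempty blocks satisfies

$$N_x=O(L/x),\qquad N_x\lceil mx\rceil=O(mL),\tag{2}$$

where we use $N_x\le m$ if $mx<1$. For blocks of $E_x$, chains are defined with $\gamma_x=4ab/(mx)\ge4\delta$.

Let $U$ be the union of $\ell=\lceil a\ln(4m)\rceil$ samples from $\mu$, so that $f(U)\le\ell b$. With probability at least $3/4$, every heavy element lies in a sampled hull, and then

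$$f(e\mid U)\le\delta\quad\text{for all heavy }e.\tag{3}$$

As in [17], we remove a dense part by submodular minimization. Let $Z$ minimize $f(Z\mid U)-\frac1a\sum_{e\in Z}f(e\mid U)$ over sets of heavy elements. If (3) holds, comparison with $\emptyset$ gives $f(Z\mid U)\le m\delta/a=ab$. For a set $X$ of heavy elements outside $Z$, comparison with $Z\cup X$ gives

$$\sum_{e\in X}f(e\mid U)\le a\,f(X\mid U\cup Z)\le a f(X).\tag{4}$$

Define modular weights $u(e)\in[0,b]$ by

$$u(e)=\begin{cases}0&e\in Z,\\ f(e\mid U)&e\text{ heavy},\ e\notin Z,\\ \min\{\gamma_x,f(e)\}&e\in E_x,\\ f(e)&e\text{ light.}\end{cases}$$

The *certificate* consists of $U$, the weights $u$ and the blocks. Algorithm 1 inspects $S$ inside one block.

> **Algorithm 1: Local cost $Y_W(S)$ for a block $W\subseteq E_x$**
>
> 1. Split $W$ evenly into $r'=\min\{r,|W|\}$ parts, and set $Q=\emptyset$.
> 2. Take the parts in turn. In the current part, Search with $t=1$ among the elements with $f(e\mid U\cup Q)>\gamma_x$. Append the result to $Q$ and repeat, until the answer is "none".
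> 3. If $|Q|$ ever reaches $r$, stop and output $b$. Otherwise output $\min\{b,f(Q\mid U)\}$ at the end.

This is a greedy basis search with a cap on its length; see [13] for the analogous query bound for bases of a known matroid. It makes at most $2r'$ searches, and hence $\tilde O(\sqrt{r|W|})$ queries. Define the *score*

$$\sigma(S)=u(S)+\sum_x\ \sum_{\text{blocks }W\subseteq E_x}\mathbb E\,Y_W(S),$$

where the expectation is over the run of Algorithm 1.

**Lemma 2.** *For a suitable $\theta=\Theta(abL)$ and any $\mu$, we can find in expected time $\exp(\tilde O(1+m/a^2))$ a certificate, and a set of "served" generators of $\mu$-measure at least $9/10$, such that:*

*(i) $f(S)\le(\ell+a)b+2\sigma(S)$ for every $S$;*

*(ii) $\sigma(S)\le\theta$ whenever $f(S)\le b$ and $S\subseteq H(P)$ for a served $P$.*

*Proof.* We first show that (3) implies (i). If no search in Algorithm 1 errs, then

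$$f(S\cap W\mid U)\le Y_W(S)+u(S\cap W).\tag{5}$$

If the output is $b$, this follows by conditioning on a generator whose hull contains $W$, because each $e\in W$ then has marginal cost at most $\min\{\delta,f(e)\}\le u(e)$. If the output is smaller, it equals $f(Q\mid U)$, and every $e\in S\cap W$ has $f(e\mid U\cup Q)\le u(e)$.

Since (5) holds with probability at least $1/2$ and $Y_W\ge0$, we have $f(S\cap W\mid U)\le2\,\mathbb EY_W(S)+u(S\cap W)$. Subadditivity of $f(\cdot\mid U)$, together with $f(U)+f(Z\mid U)\le(\ell+a)b$, gives (i).

For (ii), let $S\subseteq H(P)$ and $f(S)\le b$. The sequence $Q$ is always a chain in $W\cap H(P)$, even when searches err. If it reaches length $r$, then $G_W(P,U)\ge r\gamma_x\ge4b/(a^2x)$. Otherwise $Y_W(S)\le G_W(P,U)$. As $a^2x>1$, both cases give $Y_W(S)\le a^2x\,G_W(P,U)$. With (4), we obtain $\sigma(S)\le c_U(P)$, where

$$c_U(P)=ab+\sum_{e\in H(P)\text{ not heavy}}u(e)+\sum_x\sum_{W\subseteq E_x}a^2x\,G_W(P,U).$$

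Now average over $P\sim\mu$ and the random set $U$. In the first sum, elements of classes contribute at most $4ab/m$ each, and light elements contribute at most $mb/(a^2r)\le ab$ in total. By Lemma 1 and (2), the second sum has expectation at most

$$\sum_xN_x\,a^2x\cdot\frac{2b}{\ell}=O(abL).$$

So $\mathbb E\,c_U(P)\le C_0abL$ for a constant $C_0$. Set $\theta=40C_0abL$.

With probability at least $1/2$, the set $U$ satisfies both (3) and $\mathbb E_P\,c_U(P)\le\theta/10$. We check these conditions by enumerating generators and chains, and resample until they hold. Declare $P$ served if $c_U(P)\le\theta$. Markov's inequality completes the proof. ∎

### 3.3 The threshold test

*Proof of Proposition 1.* We remove the dependence on $\mu$ by iterative reweighting [5]. Give each of the $K$ generators weight one. In each of $J$ rounds, apply Lemma 2 to the normalized weights, and double the weights of the unserved generators. The final total weight is at most $1.1^JK$. Since $2^{1/4}>1.1$, some $J=O(1+\log K)$ ensures that every generator is served in at least $3J/4$ rounds.

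The test picks one of the $J$ certificates uniformly. Its score is a sum of at most $L+1$ terms, namely $u(S)$ and one term for each class. The test runs Compare with threshold $\theta$ on every term, and accepts if all these calls accept.

* The term $u(S)$ is the mean of a one-query variable in $[0,mb]$, obtained by sampling an element. Compare uses $\tilde O(\sqrt{m/a})$ queries.
* The term for $E_x$ is the mean of $N_xY_W(S)\in[0,N_xb]$ for a uniformly random block $W$. By (2) and $\lceil mx\rceil\le2m/a$, the number of queries is
$$\tilde O\Big(\sqrt{r\lceil mx\rceil}\,\big(1+\sqrt{N_x/a}\big)\Big)=\tilde O\big(\sqrt{rm/a}\big).$$

If $f(S)\le b$, at least three quarters of the certificates give $\sigma(S)\le\theta$. If $f(S)>(\ell+a)b+4(L+1)\theta$, a threshold of order $abL^2$, then every certificate has a term above $2\theta$. In both cases the test is correct with probability at least $0.7$.

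It remains to weaken the assumption $f(e)\le b/r$ to $f(e)\le b$. Algorithm 2 does this.

> **Algorithm 2: Threshold test**
>
> 1. Set $B=\emptyset$. If $r=1$, go to step 3.
> 2. For $\eta=b/2,b/4,\dots,b/r$, Search with $t=ab/\eta$ among the elements with $f(e\mid B)>\eta$. Add the result to $B$ and repeat, until the answer is "none". Reject as soon as $f(B)>b$.
> 3. Let $E'=\{e:f(e\mid B)\le b/r\}$. Run the test above for $f(\cdot\mid B)$ on the ground set $E'$, with input $S\cap E'$.

Scale $\eta$ takes $O(b/\eta)$ searches of $\tilde O(1+\sqrt{m\eta/(ab)})$ queries each. Thus step 2 uses $\tilde O(r+\sqrt{rm/a})=\tilde O(\sqrt{rm/a})$ queries.

We always have $B\subseteq S$. So a set with $f(S)\le b$ reaches step 3, and there $f(S\cap E'\mid B)\le b$.

Conversely, suppose that step 3 is reached and no search has erred. For each $\eta$, fewer than $ab/\eta$ elements of $S$ have $f(e\mid B)\in(\eta,2\eta]$. Therefore

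$$f(S)\le b+2ab\log_2r+f(S\cap E'\mid B).$$

For a sufficiently large $A=\Theta(aL^2)$, every set with $f(S)\ge Ab$ is thus rejected with probability at least $2/3$.

Finally, $|B|\le r$, so we can prepare the certificates for all possible $B$ in advance within the stated time. Step 2 and each run of Algorithm 1 consist of $\tilde O(r)$ searches. Hence $\tilde O(r)$ qubits suffice, with all measurements deferred. ∎

## 4 Lower bounds for arbitrary features

**Theorem 2.** *Let $m\ge4$ and $1\le\alpha\le m$.*

*(a) Every $\alpha$-linearization has dimension $\exp(\Omega(\sqrt{m/\alpha}+m/\alpha^3))$.*

*(b) For any fixed $\phi$, an algorithm that outputs a vector satisfying (1) with probability at least $2/3$ for every $f\in\mathcal F$ needs $\Omega(2^{m/(50\alpha^2)})$ expected value queries on some $f$.*

*(c) Every additive $\alpha$-linearization has dimension $\exp(\Omega(m/\alpha))$.*

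Parts (a) and (b) together give the lower bound $\exp(\Omega(\kappa))$ on dimension plus time.

The proof of the term $\sqrt{m/\alpha}$ uses only sets that pick one element from each of a collection of disjoint pairs. These are the $(s,t)$-paths, and also the spanning trees, of a chain of doubled edges. They are likewise the minimal $(s,t)$-cuts of parallel paths of length two. That term therefore persists on these graphs if (1) is required only for feasible solutions.

*Proof.* Evaluating the functions $\mathbf 1[e\in S]$ on singletons gives a nonsingular diagonal matrix of surrogate values. So $d\ge m\ge\alpha$, and factors polynomial in $m$ can be absorbed in (a) and (c).

**(a), first term.** We use the pattern matrix method [16]. Let $n=\lfloor m/4\rfloor$ and take the elements $[n]\times\{1,2\}\times\{0,1\}$. For $y\in\{0,1\}^{[n]\times\{1,2\}}$, $v\in\{1,2\}^n$ and $u\in\{0,1\}^n$, put

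$$S_y=\{(i,j,y_{ij})\}_{i,j},\qquad f_{v,u}(S)=\min\big\{1,\ |S\cap\{(i,v_i,1-u_i)\}_i|\big\},\qquad z_i=y_{i,v_i}\oplus u_i.$$

The $4^n\times4^n$ matrix $M=[\hat f_{v,u}(S_y)]$ has rank at most $d$. An entry is $0$ if $z=0$, and lies in $[1,\alpha]$ otherwise. Let $h(z)$ be the mean of the $8^n$ entries with a given $z$.

Let $\psi:\{0,1\}^n\to\mathbb R$ satisfy $\sum_z|\psi(z)|\le1$ and be orthogonal to all polynomials of degree below $k$. By [16, Theorem 4.3], the matrix $\Psi=[\psi(z)]$, indexed like $M$, has spectral norm $4^n\max_I|\psi_I|\,2^{-|I|/2}$. Here the $\psi_I$ are the Fourier coefficients, and $|\psi_I|\le2^{-n}$. So $\|\Psi\|\le2^{n-k/2}$, and

$$\sum_z\psi(z)h(z)=8^{-n}\langle\Psi,M\rangle\le8^{-n}\|\Psi\|\sqrt d\,\|M\|_F\le\alpha\sqrt d\,2^{-k/2}.$$

By linear programming duality, $h$ is uniformly within $1/4$ of a polynomial of degree at most $\log_2(16\alpha^2d)$. Symmetrization gives a univariate polynomial $p$ of no larger degree, with $p(1)-p(0)\ge1/2$ and with values in $[-1/4,\alpha+1/4]$ on $\{0,\dots,n\}$.

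A polynomial with values in $[b_1,b_2]$ on these integers, and with derivative at least $c$ somewhere in $[0,n]$, has degree at least $\sqrt{cn/(c+b_2-b_1)}$ [14]. Hence

$$\log_2(16\alpha^2d)\ge\sqrt{n/(4\alpha)}.$$

The factor $\alpha^2$ can be absorbed using only the sets $S_y$, since the unit vectors $y$ and the functions $\mathbf 1[(i,j,1)\in S]$ give $d\ge2n$.

**(a), second term.** We use the construction of Balcan and Harvey [1] with different parameters. Let $a=\lceil\alpha\rceil$, $q=1400a^2$ and $\tau=8a$. Let $b$ be the largest even integer such that $s=4ab$ satisfies $sq\le m$. We may assume $b\ge4$, since otherwise $m/\alpha^3=O(1)$.

Draw $K=2^{b-2}$ independent sets $A_j\subseteq[s]\times[q]$, each with one uniformly random element per row. Write $A(J)=\bigcup_{j\in J}A_j$. For $|J|=j\le2\tau$, expose the $js$ elements one at a time. Each repeats an earlier one with conditional probability at most $2\tau/q$. The probability of at least $jb/2$ repetitions is therefore at most

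$$\binom{js}{jb/2}(2\tau/q)^{jb/2}\le2^{-jb}.$$

Since $\sum_{j\ge1}K^j2^{-jb}<1$, we can fix sets with $|A(J)|\ge(s-b/2)|J|$ whenever $|J|\le2\tau$. For $B\subseteq[K]$, define

$$h(S,J)=|S\cup A(J)|-(s-b)|J|,\qquad f_B(S)=\min\Big\{s,\ \min_{J\subseteq B,\ |J|<\tau}h(S,J)\Big\}.$$

For $|J|\le2\tau$ we have $h(S,J)\ge b|J|/2$, which is at least $s$ once $|J|\ge\tau$. So $f_B$ is normalized and non-decreasing, and $f_B(S)\le h(S,J)$ for all $J\subseteq B$ with $|J|\le2\tau$.

The submodular inequality for $S,S'$ follows from monotonicity if either set has value $s$. Otherwise it follows from the joint submodularity of $h$, by taking the union and intersection of the two minimizing index sets. Thus $f_B\in\mathcal F$. Moreover, $f_B(A_j)\le b$ for $j\in B$, while $f_B(A_j)\ge s-b/2>\alpha b$ for $j\notin B$.

Suppose $d<K$. Then $\sum_jc_j\phi(A_j)=0$ for some $c\ne0$ with $\sum_jc_j\ge0$. For $B=\{j:c_j<0\}$, the sum $\sum_jc_j(\hat f_B(A_j)-\alpha b)$ is positive. But it equals $-\alpha b\sum_jc_j\le0$. Hence $d\ge K=\exp(\Omega(m/\alpha^3))$.

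**(b)** This is the hidden-set argument of [9, 17]. We may assume that $\beta=\lfloor m/(50\alpha^2)\rfloor\ge1$. Let $R$ be a uniformly random set of size $s=\lceil2\alpha\beta\rceil$, and let

$$f(T)=\min\{|T|,s\},\qquad f_R(T)=\min\{|T|,\ s,\ \beta+|T\setminus R|\}.$$

Both functions lie in $\mathcal F$. No vector satisfies (1) for both, because $f(R)=s>\alpha f_R(R)$.

For a query $T$, fix $T'\subseteq T$ of size $\min\{|T|,s\}$. The functions differ at $T$ only if $|T'\cap R|>\beta$. This has probability at most $\binom s\beta(s/m)^\beta\le2^{-\beta}$. With the same random bits, the runs on $f$ and $f_R$ must differ with probability at least $1/3$. So the run on $f$ makes at least $2^\beta/3$ queries in expectation.

**(c)** For each $S$, the map $f\mapsto\hat f(S)$ is additive and nonnegative on $\mathcal F$, and hence positively homogeneous. It therefore has the form $\hat f(S)=\sum_{T\ne\emptyset}\lambda_S(T)f(T)$.

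Let $h(T)=2|T|(2m-|T|)$. As a function of $|T|$, it has first differences at least $2$ and second differences $-4$. Thus $h\pm v\in\mathcal F$ for every set function $v$ with $v(\emptyset)=0$ and $\|v\|_\infty\le1$. In particular, $\mathcal F$ is full-dimensional, so the vectors $\lambda_S$ span a space of dimension at most $d$. Nonnegativity on $h\pm v$ also gives $\|\lambda_S\|_1\le\hat h(S)\le2\alpha m^2$.

Choose a basis $\lambda_{S_1},\lambda_{S_2},\dots$ of maximum volume among these vectors. By Cramer's rule, every $\lambda_S$ has coefficients in $[-1,1]$ in this basis. Therefore $\omega(T)=\sum_i|\lambda_{S_i}(T)|$ satisfies

$$|\lambda_S(T)|\le\omega(T)\ \text{ for all }S,T,\qquad\sum_T\omega(T)\le2\alpha m^2d.$$

Let $R$ be a uniformly random set of size $s=\lfloor m/2\rfloor$, and let $k=s/(2\alpha)$. Consider the following members of $\mathcal F$:

$$f(T)=\min\{s,\ |T\cap R|+s|T\setminus R|\},\qquad f'(T)=\min\{s,\ \min\{k,|T\cap R|\}+s|T\setminus R|\}.$$

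By (1), $\hat f(R)-\hat f'(R)\ge s-\alpha k=s/2$. On the other hand, $f$ and $f'$ differ by at most $s$, and only on sets $T\subseteq R$ with $|T|>k$. A fixed $T$ is such a set with probability at most $2^{-k}$. Averaging over $R$ gives $s/2\le s\,2^{-k}\cdot2\alpha m^2d$, that is, $d\ge2^k/(4\alpha m^2)$. ∎

## 5 Conclusion

Linearizing non-decreasing submodular costs within a factor $\alpha$ takes dimension plus time $\exp(\tilde\Theta(\sqrt{m/\alpha}+m/\alpha^2))$. Requiring additivity raises the exponent to order $m/\alpha$, where fixed partitions already suffice. With polynomially many features, no linearization achieves a factor $o(m/\log^2m)$. So the dimension obstacle identified in [10] survives approximation, even at the factors known offline for general constraints.

One gap remains. For $\alpha<m^{1/3}$ and unlimited time to compute $w^f$, we only place $\log d$ between $\Omega(\sqrt{m/\alpha}+m/\alpha^3)$ and $\tilde O(m/\alpha^2)$. It is also open whether the improvement over partitions can be achieved by surrogates that are themselves submodular.
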